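\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\lya}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short convergence proof\\ for distributed soft thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof that the distributed
iterative soft thresholding algorithm (DISTA) of Ravazzi, Fosson, and Magli
converges to a fixed point. The proof has two steps: completing a square, and
minimizing a Lasso-type functional over the closure of the trajectory. The
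distance from the iterates to this minimizer is nonincreasing and has infimum
zero, which settles the question. Descent, boundedness, asymptotic regularity,
nonexpansivity, and existence of fixed points need not be established. The
argument covers node-dependent stepsizes and does not require a regular graph.
\end{abstract}

\begin{IEEEkeywords}
Distributed compressed sensing, iterative soft thresholding, consensus,
convergence of iterates.
\end{IEEEkeywords}

\section{Introduction}
In distributed compressed sensing, each sensor of a network holds a few linear
measurements of a common sparse signal. When the data cannot be collected in
one place, the sensors must reconstruct the signal by talking to their
neighbors. For this task Ravazzi, Fosson, and Magli \cite{rfm13} introduced
DISTA, which combines local averaging, a gradient correction, and soft
thresholding, and needs very little memory.

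Their main result \cite[Theorem~2]{rfm13} says that, on a regular graph with
uniform weights, the estimates converge to a fixed point of the iteration if
every node satisfies a local stepsize bound. The proof verifies the three
hypotheses of Opial's theorem \cite{opi67}. One of them, the existence of a
fixed point, is deferred to a longer paper \cite{rfm15}, to which a recent
survey \cite{survey} still refers for convergence. One can also recognize
DISTA as a proximal gradient method and quote the general theory, but this
moves the work into the theorem that is quoted.

Here we prove the result from first principles. The idea is to name the limit
in advance: it is a point where a suitable functional is smallest \emph{on the
closure of the trajectory}. By a classical one-step inequality, the iterates
never move away from such a point. By the definition of closure, they come
arbitrarily near to it. Hence they converge to it.

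The complete proof is in Appendix~\ref{app:conv}. Apart from linear algebra,
it uses only the fact that a continuous function attains its minimum on a
compact set.

\section{Problem formulation}
\subsection{Notation}
The finite set of nodes is $\V$. A matrix $X\in\R^{n\times|\V|}$ has columns
$x_v=(X)_v$, and we put
$$
\ip{X}{Z}=\sum_{v\in\V}x_v^{\T}z_v,\qquad
\|X\|_1=\sum_{v\in\V}\|x_v\|_1,
$$
and $\|X\|_F^2=\ip{X}{X}$. The symbol $\|\cdot\|_2$ stands for the Euclidean
norm of a vector and the operator norm of a matrix. A square matrix is
stochastic if its entries are nonnegative and each row sums to one. Its
eigenvalues then have modulus at most one.

\subsection{Model and assumptions}
Node $v$ knows a matrix $A_v\in\R^{m\times n}$ and a vector $y_v\in\R^m$. In
applications $y_v$ is a noisy version of $A_vx_0$ with $x_0$ sparse, but our
analysis allows arbitrary $A_v$ and $y_v$. Communication is described by a
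stochastic matrix $P=[P_{v,w}]_{v,w\in\V}$ supported on the edges of an
undirected graph with self-loops. We write $\overline X=XP^{\T}$ for the
matrix of local averages $\overline x_v=\sum_wP_{v,w}x_w$.

\subsection{Iterative soft thresholding}
For $\alpha>0$, soft thresholding is the continuous function
$$
\eta_\alpha(u)=\mathrm{sgn}(u)\max\{|u|-\alpha,0\},
$$
which acts entrywise on vectors and matrices. A single sensor with data
$(y,A)$ can solve the Lasso by iterating
$x\mapsto\eta_\alpha(x+\tau A^{\T}(y-Ax))$ with small $\tau>0$ \cite{dau04}.
We need two properties of $p=\eta_\alpha(u)$:
\begin{equation}\label{soft}
|u-p|\le\alpha,\qquad (u-p)\,p=\alpha|p|.
\end{equation}
They hold because either $p=0$ and $|u|\le\alpha$, or $p\neq0$ and
$u-p=\alpha\,\mathrm{sgn}(p)$.

\section{Distributed iterative soft thresholding algorithm}
This section recalls the algorithm, defines the functional used in the proof,
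and compares the proof with earlier ones.

\subsection{DISTA description}
Fix $q\in(0,1)$, $\alpha>0$, and stepsizes $\tau_v>0$. A full round of DISTA,
which includes two exchanges between neighbors, is the map $\Gamma$ given by
\begin{equation}\label{gamma}
\begin{split}
(\Gamma X)_v=\eta_\alpha\Big[&(1-q)(\overline XP^{\T})_v\\
&+q\big(x_v+\tau_vA_v^{\T}(y_v-A_vx_v)\big)\Big].
\end{split}
\end{equation}
The estimates are $X(t+1)=\Gamma X(t)$, $t\in\N$, with $X(0)$ arbitrary. We
study them through the functional
\begin{equation}\label{L}
\begin{split}
\lya(X)={}&q\sum_{v\in\V}\tau_v\|y_v-A_vx_v\|_2^2+2\alpha\|X\|_1\\
&+(1-q)\big(\|X\|_F^2-\|\overline X\|_F^2\big).
\end{split}
\end{equation}

This is a reweighting of the functional of \cite{rfm13}, which has the form
\begin{equation}\label{F}
\begin{split}
\fun_\kappa(X)=\sum_{v\in\V}\Big[&q\|y_v-A_vx_v\|_2^2
+\frac{2\kappa\alpha}{\tau_v}\|x_v\|_1\\
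&+\frac{1-q}{\tau_v}\sum_{w\in\V}P_{v,w}\|\overline x_w-x_v\|_2^2\Big].
\end{split}
\end{equation}
It is defined with $\kappa=1/|\V|$ in \cite[Eq.~(4)]{rfm13}, while the proof
there uses $\kappa=1$ \cite[Eq.~(5)]{rfm13}. If $P$ is symmetric, expanding
the squares gives
$$
\sum_{v,w}P_{v,w}\|\overline x_w-x_v\|_2^2
=\|\overline X\|_F^2-2\|\overline X\|_F^2+\|X\|_F^2 .
$$
Thus $\lya$ arises from $\fun_1$ by multiplying the $v$-th summand by
$\tau_v$. In particular, $\lya=\tau\fun_1$ when all stepsizes equal $\tau$.

\subsection{Discussion and comparison with related work}
The earlier arguments closest to ours fall into two classes:
\begin{enumerate}
\item fixed-point arguments for nonexpansive maps \cite{dau04,rfm13};
\item arguments based on the one-step inequality for proximal gradient
methods \cite{beck17,bohm}.
\end{enumerate}

\subsubsection{Nonexpansive maps}
The proof in \cite{rfm13} adapts \cite{dau04}. It builds a surrogate in three
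matrix variables, minimizes it in each of them, and deduces descent and then
asymptotic regularity. A separate computation shows that $\Gamma$ is
nonexpansive. The existence of a fixed point and Opial's theorem are quoted.
From this approach we keep one device, due to \cite{dau04}: adding a quadratic
term that decouples the coordinates.

\subsubsection{Proximal gradient methods}
It is well known that averaging can be read as a gradient step on a quadratic
penalty \cite{yuan16,zeng18,ji21}. In this way $\Gamma$ becomes a proximal
gradient step for $\lya/2$. Our Lemma~\ref{lem} is then a case of a standard
inequality, see \cite[Lemma~2.3]{bt09} and, in the same form as here,
\cite[Lemma~3.5]{bohm}. We claim no novelty for it, nor for the theorems
themselves, which also follow from the general theory \cite{cw05} once $\lya$
is identified.

The simplification lies in passing from that inequality to convergence. The
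textbook proof \cite[Theorems~10.21--10.24]{beck17} starts from a global
minimizer. It shows that the values decrease, sums the inequality to see that
they tend to the minimum, bounds the trajectory, extracts a cluster point,
checks that it is optimal, and applies Fej\'er monotonicity to it. B\"ohm and
Daniilidis \cite{bohm}, whose argument is the closest to ours, prove descent
and deduce that the trajectory is self-contracted. Given a minimizer, the
trajectory is also bounded, and they conclude by a rectifiability theorem
\cite{dan15}, which gives finite length as well. Comparing the iterates with a
point whose value lies below all of theirs is also an established idea, see
\cite{bur95,kiw96} and the proof of \cite[Theorem~4.2]{bello16}.

Our contribution is to obtain such a point by minimizing over the closure of
the trajectory. The other routes also need an attained minimum, namely the
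global one, before they can start. Taking the minimum over this smaller set
costs the same, and it makes descent, summation, boundedness, and subsequences
unnecessary. We do not know of an earlier use of this shortcut, although it is
elementary enough to have been noticed elsewhere.

\section{Main results}
\subsection{Theoretical results}
We work under the following hypotheses.

\begin{ass}\label{assP}
The stochastic matrix $P$ is symmetric.
\end{ass}
\begin{ass}\label{assT}
Every node satisfies $\tau_v\|A_v\|_2^2\le1$.
\end{ass}

In \cite{rfm13} the graph is $d$-regular, $P_{v,w}=1/d$ on its edges, and
$\tau_v\|A_v\|_2^2<1$. These conditions imply ours.

\begin{theorem}[Characterization of minima]\label{th:min}
Under Assumptions~\ref{assP} and~\ref{assT}, $\lya$ has a minimizer, and $X$
minimizes $\lya$ if and only if $\Gamma X=X$. If the stepsizes are all equal,
the same holds for $\fun_1$.
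\end{theorem}

\begin{theorem}[Convergence]\label{th:conv}
Under Assumptions~\ref{assP} and~\ref{assT}, for every $X(0)$ there is
$X^\star$ such that $\Gamma X^\star=X^\star$ and
$$
\lim_{t\to\infty}\|X(t)-X^\star\|_F=0 .
$$
\end{theorem}

Theorem~\ref{th:conv} contains \cite[Theorem~2]{rfm13} in full. Both proofs
are in the appendices. Their logical order is the reverse of that in
\cite{rfm13}: convergence is proved first and supplies the fixed point.

\subsection{A numerical example}
Theorem~\ref{th:min} is stated for $\lya$, whereas \cite[Theorem~1]{rfm13} is
stated for $\fun_{1/|\V|}$. An exact computation shows that a correction is
necessary. Take two nodes, $n=m=1$, and
$$
P_{v,w}=q=\tfrac12,\qquad A_v=1,\qquad y_v=13,\qquad \alpha=2 .
$$
(Appending zero columns to $A_v$ gives any larger $n$.)

If $\tau_1=\tau_2=\frac12$, then $\Gamma(5,5)=\eta_2(7,7)=(5,5)$. Both partial
derivatives of $\fun_\kappa$ at this fixed point equal $8\kappa-8$, so
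$\kappa$ must be $1$.

If $\tau_1=\frac12$ and $\tau_2=\frac14$, then
$\Gamma(3,1)=\eta_2(5,3)=(3,1)$, and
\begin{align*}
\fun_\kappa={}&\tfrac12(13-x_1)^2+\tfrac12(13-x_2)^2\\
&+8\kappa|x_1|+16\kappa|x_2|+\tfrac34(x_1-x_2)^2 .
\end{align*}
The gradient at $(3,1)$ is $(8\kappa-7,\,16\kappa-15)$, which is nonzero for
every $\kappa$. With unequal stepsizes, therefore, a fixed point need not
minimize any $\fun_\kappa$, and \cite[Theorem~1]{rfm13} fails as printed. The
convergence statement of \cite{rfm13} does not mention the functional, and it
is true as stated.

\section{Concluding remarks}
We have derived the convergence of DISTA from one algebraic identity and one
minimization over the closure of the trajectory. The same identity
characterizes the fixed points.

The proof also covers uniform weights $P_{v,w}=1/d_v$ on a graph with unequal
degrees $d_v$, although $P$ need not be symmetric then. Give node $v$ the
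weight $d_v$ in $\ip{\cdot}{\cdot}$, in $\|\cdot\|_1$, and in the sums over
$v$ in \eqref{L} and Appendix~\ref{app:conv}. Since $d_vP_{v,w}=d_wP_{w,v}$,
the map $X\mapsto\overline X$ is self-adjoint for this inner product, which is
the only use of Assumption~\ref{assP} in the convergence proof.

\begin{thebibliography}{16}
\bibitem{rfm13} C.~Ravazzi, S.~M. Fosson, and E.~Magli, ``Distributed soft
thresholding for sparse signal recovery,'' in \emph{Proc. IEEE GLOBECOM},
2013, pp.~3429--3434. Numbering refers to arXiv:1301.2130.

\bibitem{opi67} Z.~Opial, ``Weak convergence of the sequence of successive
approximations for nonexpansive mappings,'' \emph{Bull. Amer. Math. Soc.},
vol.~73, pp.~591--597, 1967.

\bibitem{rfm15} C.~Ravazzi, S.~M. Fosson, and E.~Magli, ``Distributed
iterative thresholding for $\ell_0/\ell_1$-regularized linear inverse
problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~2081--2100,
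2015.

\bibitem{survey} L.~Ballotta \emph{et al.}, ``Sparsity in control problems:
Recent trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{dau04} I.~Daubechies, M.~Defrise, and C.~De~Mol, ``An iterative
thresholding algorithm for linear inverse problems with a sparsity
constraint,'' \emph{Comm. Pure Appl. Math.}, vol.~57, no.~11,
pp.~1413--1457, 2004.

\bibitem{beck17} A.~Beck, \emph{First-Order Methods in Optimization}. SIAM,
2017.

\bibitem{bohm} A.~B\"ohm and A.~Daniilidis, ``Ubiquitous algorithms in convex
optimization generate self-contracted sequences,'' arXiv:2003.04201, 2020.

\bibitem{yuan16} K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of
decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26,
pp.~1835--1854, 2016.

\bibitem{zeng18} J.~Zeng and W.~Yin, ``On nonconvex decentralized gradient
descent,'' arXiv:1608.05766, 2016.

\bibitem{ji21} Y.~Ji, G.~Scutari, Y.~Sun, and H.~Honnappa, ``Distributed
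sparse regression via penalization,'' arXiv:2111.06530, 2021.

\bibitem{bt09} A.~Beck and M.~Teboulle, ``A fast iterative
shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J.
Imaging Sci.}, vol.~2, pp.~183--202, 2009.

\bibitem{cw05} P.~L. Combettes and V.~R. Wajs, ``Signal recovery by proximal
forward-backward splitting,'' \emph{Multiscale Model. Simul.}, vol.~4,
pp.~1168--1200, 2005.

\bibitem{dan15} A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant,
``Rectifiability of self-contracted curves in the Euclidean space and
applications,'' \emph{J. Geom. Anal.}, vol.~25, pp.~1211--1239, 2015.

\bibitem{bur95} R.~Burachik, L.~M. Gra\~na~Drummond, A.~N. Iusem, and B.~F.
Svaiter, ``Full convergence of the steepest descent method with inexact line
searches,'' \emph{Optimization}, vol.~32, pp.~137--146, 1995.

\bibitem{kiw96} K.~C. Kiwiel and K.~Murty, ``Convergence of the steepest
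descent method for minimizing quasiconvex functions,'' \emph{J. Optim. Theory
Appl.}, vol.~89, pp.~221--226, 1996.

\bibitem{bello16} J.~Y. Bello~Cruz and T.~T.~A. Nghia, ``On the convergence of
the forward-backward splitting method with linesearches,'' arXiv:1501.02501,
2015.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
By Assumption~\ref{assP}, the map $X\mapsto\overline X$ is self-adjoint. Its
eigenvalues are those of $P$, so $\|\overline X\|_F\le\|X\|_F$. In particular,
$\lya(X)\ge2\alpha\|X\|_1$.

\begin{lemma}\label{lem}
For all $X,Z\in\R^{n\times|\V|}$,
\begin{equation}\label{key}
\lya(\Gamma X)+\|\Gamma X-Z\|_F^2\le\lya(Z)+\|X-Z\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write \eqref{gamma} as $\Gamma X=\eta_\alpha(MX+B)$, where $M$ is a linear map
and $b_v=q\tau_vA_v^{\T}y_v$. Then
$$
\ip{Z}{MX}=(1-q)\ip{\overline Z}{\overline X}
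+q\sum_{v}z_v^{\T}(I-\tau_vA_v^{\T}A_v)x_v .
$$
This form is symmetric, and $0\le\ip{Z}{MZ}\le\|Z\|_F^2$ by
Assumption~\ref{assT} and $\|\overline Z\|_F\le\|Z\|_F$. Expanding \eqref{L}
gives
$$
\lya(Z)=\|Z\|_F^2-\ip{Z}{MZ}-2\ip{B}{Z}+2\alpha\|Z\|_1+\lya(0).
$$
Fix $X$, and let $U=MX+B$ and $Y=\eta_\alpha(U)=\Gamma X$. Completing the
square, we get
\begin{multline*}
\lya(Z)+\ip{Z-X}{M(Z-X)}\\
=c+\|Z-Y\|_F^2+2\big[\alpha\|Z\|_1-\ip{U-Y}{Z}\big],
\end{multline*}
where $c=\lya(0)+\ip{X}{MX}-\|Y\|_F^2$ does not depend on $Z$. By
\eqref{soft}, the bracket is nonnegative and vanishes at $Z=Y$. Taking $Z=Y$
shows that $c\ge\lya(Y)$. So, for every $Z$, the right side is at least
$\lya(Y)+\|Z-Y\|_F^2$, while the left side is at most $\lya(Z)+\|Z-X\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Let $K$ be the closure of $\{X(t):t\in\N\}$. Since $\lya$ is continuous and
$\lya\ge2\alpha\|\cdot\|_1$, its sublevel sets are compact, so it attains its
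minimum over $K$ at some $X^\star\in K$. As $\lya(X^\star)\le\lya(X(t+1))$,
inequality \eqref{key} with $X=X(t)$ and $Z=X^\star$ gives
$$
\|X(t+1)-X^\star\|_F\le\|X(t)-X^\star\|_F\qquad\text{for all }t .
$$
This nonincreasing sequence has infimum zero, because $X^\star\in K$. Hence
$X(t)\to X^\star$, and $\Gamma X^\star=X^\star$ by continuity of $\Gamma$.
\end{proof}

\section{Proof of Theorem~\ref{th:min}}
\begin{proof}
If $\Gamma X=X$, then \eqref{key} reads $\lya(X)\le\lya(Z)$ for all $Z$. If
$X$ minimizes $\lya$, then \eqref{key} with $Z=X$ gives
$\|\Gamma X-X\|_F^2\le\lya(X)-\lya(\Gamma X)\le0$. A fixed point exists by
Theorem~\ref{th:conv}. The last assertion follows from $\lya=\tau\fun_1$.
\end{proof}

\end{document}
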